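\documentclass[11pt]{article}

\usepackage{enumitem}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\setlist[itemize]{noitemsep, topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Stable Allocations in Linear Fisher Markets:\\ A Short Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a fixed pricing market, budget-constrained buyers with linear utilities face personalized prices, and each divisible item ranks the buyers by priority.
Li and Tang proved that such a market has a stable allocation and that one can be computed in strongly polynomial time.
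Their proof runs a fractional Gale-Shapley algorithm, whose loops must be detected and shortcut.
We give a short proof of the same theorem that uses no proposals, paths or cycles.
A stable allocation is read off from two equations, one for demand and one for supply.
The equations are solved by at most $nm+1$ runs of Gaussian elimination, for $n$ buyers and $m$ items, and the analysis uses only the signs of their coefficients.
Ties and zero prices are allowed, and rational inputs give a rational allocation.
\end{abstract}

\section{Introduction}

The linear Fisher market describes buyers who spend fixed budgets on divisible items.
To study sellers who compete in such a market, \citet{li2024price} let each seller post a separate price for every buyer and rank the buyers by priority.
Once these choices are fixed, the outcome of trade is required to be \textit{stable}: no buyer wants more of an item that is partly unsold or partly held by someone of lower priority.
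Their model rests on the theorem that a stable allocation always exists and can be found in strongly polynomial time (their Theorem 1).
This paper gives a simpler proof of that theorem.

\subsection{Stability with Budgets}

The natural approach is deferred acceptance \citep{gale1962college}, in which buyers propose and items reject.
With divisible items, a rejection releases money, the money buys part of another item, and that purchase causes another rejection.
The chain may return to its starting point, with the amount rescaled by a ratio of prices.
The process can then run forever (see Example \ref{example:loop}).

The polynomial algorithms that we know of follow these chains explicitly.
\citet{li2024price} wait until a proposal has occurred three times, roll the allocation back, and update the whole loop at once.
They check that this update preserves an invariant called compatibility, and they bound the number of rounds by matching four exit conditions with three kinds of progress.
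Closely related problems were treated earlier.
When both sides measure a trade in the same unit, one gets the stable allocation problem of \citet{baiou2002stable}, which \citet{dean2010faster} solve by augmenting along paths and cycles.
\citet{dean2009generalized} add multipliers to the edges, which is the role played by prices here; to our knowledge their method is also one of augmentation.
\citet{lin2017variants} compute stable flows with gains by augmenting along paths that may end in a cycle, with cases according to the gain of the cycle and the position of the bottleneck.

\subsection{Our Results}

We prove the theorem of Li and Tang in full (Theorem \ref{thm:main}): existence, strongly polynomial computation and rationality, for arbitrary non-negative prices and arbitrary priorities.
The proof has two parts.

\textbf{From stability to equations.}
Assign to every buyer-item pair a demand and a supply, each describing what one side has left after serving the partners it ranks higher.
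These vectors are required to satisfy
\begin{equation} \label{eq:system}
	d = (c - Ps)^+, \qquad s = (\one - Qd)^+,
\end{equation}
where $c$, $P$ and $Q$ are non-negative and $y^+ = \max\{y, 0\}$ entrywise.
For any solution, $\min\{d, s\}$ is a stable allocation.

\textbf{Solving the equations.}
We solve \eqref{eq:system} for \textit{all} non-negative $c$, $P$ and $Q$.
If we guess which supplies are positive, what remains can be solved by eliminating one variable at a time.
We then correct the guess and repeat.
The guessed set only grows, so the number of rounds is linear in the number of pairs.

The algorithm keeps no tentative allocation, and there is no loop of trades to find or to classify.
Each round starts again from the input, so the numbers stay short without further effort.
The gain is in simplicity, and we claim no improvement in running time.
The results of Li and Tang on revenue and on equilibria among sellers are not considered here.

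\subsection{Techniques and Their Origins}

The ingredients are classical.
Describing stable outcomes as fixed points of two order-reversing maps goes back to \citet{adachi2000characterization} and \citet{fleiner2003fixed}; see \citet{alkan2003stable} for divisible quantities.
That description gives existence through Tarski's theorem or a limit, but it does not by itself give a finite algorithm.
Our elimination step is a recursive form of the algorithm of \citet{chandrasekaran1970special} for linear complementarity problems with a Z-matrix, which \citet{pang1979class} extended to variables with upper bounds.
Our outer loop is a policy iteration in the manner of \citet{hoffman1966nonterminating}.
It stops for the same reason as the fictitious default algorithm of \citet{eisenberg2001systemic}, namely that a set changes in only one direction.
Monotone piecewise-linear fixed points are also computed in financial networks with priorities \citep{kanellopoulos2021financial,besting2026computing}, where passing a payment on cannot enlarge it.

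Our contribution is to observe that stability with budgets takes the form \eqref{eq:system}, and that in this form these ideas give the whole theorem in a few lines each.
We prove everything that we use, apart from the standard bound on the size of numbers in Gaussian elimination.

\section{Preliminaries}

A \textbf{fixed pricing market} has $n$ buyers and $m$ divisible items, each of unit supply.
Buyer $i$ has a budget $B_i \geq 0$, and for item $j$ it has a value $v_{i,j} \geq 0$ and a price $p_{i,j} \geq 0$.
Item $j$ has a total preorder $\geq_j$ over the buyers, its \textbf{priority}.
The ownership of items plays no part in stability, so we omit the sellers.

Let $E = \{(i,j) : v_{i,j} > 0\}$ and $N = |E| \leq nm$.
For $(i,j) \in E$, the \textbf{bang-per-buck} of $j$ for $i$ is $v_{i,j}/p_{i,j}$, which is $+\infty$ if the price is zero.
An \textbf{allocation} is a matrix $x \in [0,1]^{n \times m}$ with $\sum_i x_{i,j} \leq 1$ for all $j$.

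\begin{definition}[\citealp{li2024price}] \label{def:stable}
	An allocation $x$ is \textbf{stable} if:
	\begin{itemize}
		\item[(1)] $\sum_j p_{i,j} x_{i,j} \leq B_i$ for every buyer $i$;
		\item[(2)] $x_{i,j} = 0$ for $(i,j) \notin E$;
		\item[(3)] every $(i,j) \in E$ with $x_{i,j} < 1$ satisfies one of the following:\footnote{Li and Tang do not write the restriction $v_{i,j} > 0$ in their condition (3), but their algorithm applies it, and existence requires it. Take one item priced at 2 and two buyers with budget 1, the second of whom has value 0. The second buyer cannot spend anything, and the item cannot sell out.}
		\begin{itemize}
			\item[(3.a)] $i$ spends its whole budget, and every item it buys has a bang-per-buck at least that of $j$;
			\item[(3.b)] $j$ is fully allocated, and $i' \geq_j i$ for every $i'$ with $x_{i',j} > 0$.
		\end{itemize}
	\end{itemize}
\end{definition}

An algorithm runs in \textbf{strongly poly-time} if it uses a number of arithmetic operations and comparisons that is polynomial in the number of input entries, and if on rational input all its numbers have polynomial encoding length.
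We use the following fact \citep{edmonds1967systems} (see also \citealp[Section 1.4]{grotschel1988geometric}).
Gaussian elimination with back substitution runs in strongly poly-time, for any choice of non-zero pivots.
The reason is that the entries of the reduced matrices, and of the solution, are quotients of minors of the input.

Inequalities between vectors are entrywise, $\one$ is the all-ones vector, and $y_{-k}$ is the vector $y$ with entry $k$ removed.

\section{Stability via Demand and Supply}

\begin{theorem}[Existence and computation of a stable allocation] \label{thm:main}
	Every fixed pricing market has a stable allocation, and one can be computed in strongly poly-time, using $O(n^4m^4)$ arithmetic operations.
	If the input is rational, so is the computed allocation.
\end{theorem}

Break all ties arbitrarily.
This gives each item $j$ a strict order $\succ_j$ on the buyers who value it, refining its priority.
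It gives each buyer $i$ a strict order $\succ_i$ on the items it values, with higher bang-per-buck first.
For $(i,j) \in E$, consider the following equations in a \textbf{supply} $s_{i,j}$ and a \textbf{demand} $d_{i,j}$:
\begin{equation} \label{eq:market}
	s_{i,j} = \Big(1 - \sum_{i' \succ_j i} d_{i',j}\Big)^+,
	\qquad
	d_{i,j} =
	\begin{cases}
		\displaystyle \frac{1}{p_{i,j}} \Big(B_i - \sum_{j' \succ_i j} p_{i,j'} s_{i,j'}\Big)^+ & \text{if } p_{i,j} > 0, \\
		1 & \text{if } p_{i,j} = 0.
	\end{cases}
\end{equation}
Thus an item supplies what is left after the demands of higher-ranked buyers, and a buyer demands what it can afford after buying the supplies of better items.

These equations have the form \eqref{eq:system}, with coordinates indexed by $E$.
The entries of $Q$ are 0 or 1.
If $p_{i,j} > 0$, then $c_{i,j} = B_i/p_{i,j}$, and row $(i,j)$ of $P$ consists of zeros and the ratios $p_{i,j'}/p_{i,j}$.
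If $p_{i,j} = 0$, then $c_{i,j} = 1$ and that row is zero.
Theorem \ref{thm:main} therefore follows from the two lemmas below.

\begin{lemma} \label{lemma:stable}
	Let $(d,s)$ solve \eqref{eq:market}.
	Put $x_{i,j} = \min\{d_{i,j}, s_{i,j}\}$ on $E$ and $x_{i,j} = 0$ elsewhere.
	Then $x$ is a stable allocation.
\end{lemma}

\begin{lemma} \label{lemma:solve}
	For any non-negative vector $c \in \mathbb{R}^N$ and non-negative $N \times N$ matrices $P$ and $Q$, system \eqref{eq:system} has a solution that can be computed in strongly poly-time, using $O(N^4)$ arithmetic operations.
	If the input is rational, so is this solution.
\end{lemma}

We prove the first lemma now and the second in Section \ref{sec:solve}.

\begin{proof}[Proof of Lemma \ref{lemma:stable}]
	Suppose that requests $r_1, r_2, \ldots \geq 0$ are served in order from a stock $C \geq 0$.
	With $R_t = r_1 + \dots + r_t$, request $t$ receives
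	\[
		\min\{r_t, (C - R_{t-1})^+\} = \min\{C, R_t\} - \min\{C, R_{t-1}\}.
	\]
	The right side telescopes, so at most $C$ is given out in total.
	Moreover:
	\begin{itemize}
		\item[$(*)$] if $r_t \geq (C - R_{t-1})^+$, then $R_t \geq C$, so the whole stock is given out and all later requests receive nothing.
	\end{itemize}

	For item $j$, take $C = 1$ and the requests $d_{i,j}$ in the order $\succ_j$.
	By \eqref{eq:market}, the stock left for $i$ is $s_{i,j}$, so $i$ receives $x_{i,j}$.
	For buyer $i$, take $C = B_i$ and the requests $p_{i,j} s_{i,j}$ of the items with positive price, in the order $\succ_i$.
	The stock left for $j$ is $p_{i,j} d_{i,j}$, so $j$ receives $p_{i,j} x_{i,j}$.
	Hence $x$ is an allocation satisfying (1), and (2) holds by definition.

	Now let $(i,j) \in E$.
	If $d_{i,j} \geq s_{i,j}$, then $(*)$ for item $j$ gives (3.b).
	Otherwise $d_{i,j} < s_{i,j} \leq 1$, so $p_{i,j} > 0$.
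	Then $(*)$ for buyer $i$ gives (3.a), because free items have infinite bang-per-buck.
\end{proof}

\section{Solving the Equations}
\label{sec:solve}

For a set $A$ of coordinates, let $D_A$ be the diagonal matrix with ones on $A$ and zeros elsewhere.
Algorithm \ref{alg:main} guesses that $A$ is the set of positive supplies, and accordingly replaces $s$ by $D_A(\one - Qd)$.
This leaves a single equation $d = (q + Md)^+$ with $M \geq 0$, which is passed to the procedure \texttt{eliminate}.

\begin{algorithm}[ht]
	\caption{Demand and supply by elimination}
	\label{alg:main}
	\LinesNumbered
	\DontPrintSemicolon
	\SetAlgoNoEnd
	\SetKwProg{Fn}{Function}{:}{}
	\SetKwFunction{FElim}{eliminate}

	\KwIn{non-negative $c$, $P$, $Q$}
	$d \leftarrow c$\;
	\Repeat{$A = \{e : (Qd)_e < 1\}$}{
		$A \leftarrow \{e : (Qd)_e < 1\}$\;
		$d \leftarrow$ \FElim{$c - P D_A \one,\ P D_A Q$}\;
	}
	\Return $d$ and $s = (\one - Qd)^+$\;
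	\BlankLine
	\Fn{\FElim{$q$, $M$}}{
		\lIf{$q$ has no positive entry}{\Return $0$}
		choose $k$ with $q_k > 0$, and let $h(y) = \big(q_k + \sum_{\ell \neq k} M_{k,\ell}\, y_\ell\big) / (1 - M_{k,k})$\;
		substitute $z_k = h(z_{-k})$ in $(q + Mz)_{-k}$, and write the result as $q' + M' z_{-k}$\;
		\Return the vector $z$ with $z_{-k} =$ \FElim{$q'$, $M'$} and $z_k = h(z_{-k})$\;
	}
\end{algorithm}

\begin{lemma}[Elimination] \label{lemma:eliminate}
	Let $M$ be a non-negative square matrix, and suppose that some vector $u$ satisfies $u \geq (q + Mu)^+$.
	Then $\mathtt{eliminate}(q, M)$ returns a vector $z$ with $z = (q + Mz)^+$ and $z \leq u$.
\end{lemma}

\begin{proof}
	We use induction on the dimension.
	If $q$ has no positive entry, which includes dimension zero, then $z = 0$ works.
	Otherwise, since $u \geq 0$ and $q_k > 0$, row $k$ of the hypothesis gives
	\[
		(1 - M_{k,k})\, u_k \;\geq\; q_k + \sum_{\ell \neq k} M_{k,\ell}\, u_\ell \;>\; 0.
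	\]
	So $M_{k,k} < 1$ and $u_k \geq h(u_{-k})$.
	In particular $h$ has non-negative coefficients and a positive constant term, and therefore $M' \geq 0$.
	Lowering $u_k$ to $h(u_{-k})$ cannot increase $q + Mu$, so $u_{-k} \geq (q' + M'u_{-k})^+$.

	By induction, $z_{-k} = (q' + M'z_{-k})^+$ and $z_{-k} \leq u_{-k}$.
	As $z_k = h(z_{-k})$, the first statement is the equation $z = (q + Mz)^+$ in all rows other than $k$.
	Row $k$ holds because $(q + Mz)_k = z_k > 0$.
	Finally, $z_k = h(z_{-k}) \leq h(u_{-k}) \leq u_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:solve}]
	\textbf{Correctness.}
	Define
	\[
		F(d) = \big(c - P(\one - Qd)^+\big)^+,
		\qquad
		F_A(d) = \big(c - P D_A(\one - Qd)\big)^+,
	\]
	and $A(d) = \{e : (Qd)_e < 1\}$.
	We need a fixed point of $F$.
	For every vector $y$ we have $D_A y \leq y^+$, with equality when $A$ is the set of positive entries of $y$.
	Since $P \geq 0$, it follows that
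	\begin{equation} \label{eq:envelope}
		F(d) \leq F_A(d) \quad \text{for every } A, \qquad \text{with equality for } A = A(d).
	\end{equation}

	We claim that $F(d) \leq d$ at the start of every round.
	This is true for $d = c$.
	Suppose it is true for $d$, and let $A = A(d)$.
	Then $F_A(d) = F(d) \leq d$, so Lemma \ref{lemma:eliminate} applies to this round's call with $u = d$.
	The call returns a vector $d'$ with
	\[
		F(d') \leq F_A(d') = d' \leq d,
	\]
	which proves the claim.
	If the loop stops here, then $A = A(d')$, and \eqref{eq:envelope} gives $F(d') = d'$.

	\textbf{Strongly poly-time termination.}
	From $d' \leq d$ and $Q \geq 0$ we get $A(d') \supseteq A(d)$.
	So the set grows strictly after every round but the last, and there are at most $N + 1$ rounds.
	Each takes $O(N^3)$ arithmetic operations.

	A call to \texttt{eliminate} is Gaussian elimination with back substitution on $(\Id - M)z = q$.
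	Its pivots $1 - M_{k,k}$ are positive, and the variables that are never chosen are set to zero.
	Its input $(c - PD_A\one,\, PD_AQ)$ depends on earlier rounds only through the set $A$.
	Hence, for rational $c$, $P$ and $Q$, the numbers in every round are rational and have length polynomial in that of the original input.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.
We end with a market in which plain iteration fails to stop.

\begin{example} \label{example:loop}
	There are two buyers and two items, and all values equal 1.
	The prices are given below, and each item prioritizes the buyer who pays more for it.
	\begin{center}
		\begin{tabular}{ccc}
			\toprule
			price & item 1 & item 2 \\
			\midrule
			buyer 1 (budget $3/2$) & 1 & 2 \\
			buyer 2 (budget $3/2$) & 2 & 1 \\
			\bottomrule
		\end{tabular}
	\end{center}
	Here $d_{1,1} = d_{2,2} = 3/2$ and $s_{1,2} = s_{2,1} = 1$.
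	The other equations are $s_{1,1} = (1 - d_{2,1})^+$ and $d_{1,2} = (3/4 - s_{1,1}/2)^+$, together with their mirror images.
	Iterating them from zero demand imitates proposals and rejections.
	It gives $d_{1,2} = 1/4,\ 3/8,\ 7/16, \ldots$ and never ends.
	Algorithm \ref{alg:main} starts from $d_{1,2} = d_{2,1} = 3/4$, takes $A = E$, and solves
	\[
		d_{1,2} = (1/4 + d_{2,1}/2)^+, \qquad d_{2,1} = (1/4 + d_{1,2}/2)^+.
	\]
	It finds $d_{1,2} = d_{2,1} = 1/2$ and stops after this one round.
	Each buyer receives half of each item.
\end{example}

\section{Conclusion and Future Works}

A stable allocation of a fixed pricing market is obtained from two monotone equations, and these are solved by repeated Gaussian elimination.
The endless loops of deferred acceptance are summed by the division by $1 - M_{k,k}$.
Loops that would diverge need no separate treatment, because the previous iterate bounds the next one and so forces every pivot to be positive.

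Two questions remain.
Our algorithm ignores the structure of $P$ and $Q$ and reuses no work between rounds, and it would be interesting to know how far its running time can be lowered without lengthening the proof.
Also, Lemma \ref{lemma:solve} holds for all non-negative matrices, so it may give similarly short proofs for other stability problems with gains, such as the stable flows of \citet{lin2017variants}.

\end{document}
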